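# Sharp Bounds on Convexification in Optimality Conditions for Nonsmooth Generalized Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many limiting subgradients of the constraint data must be combined in a Fritz John condition for a generalized semi-infinite program with $n$ decision variables and $m$ index variables. The data are locally Lipschitz, and the lower level solution mapping is upper semicontinuous with nonempty compact values. If these values are acyclic near the minimizer, for instance convex, the optimal number is $m+1$, independently of $n$ and without any constraint qualification. If we assume instead that the lower level solution is unique at the minimizer, the optimal number is $n+m$. In the latter case it drops to exactly $n+m-1$ when $n\ge2$, the objective is $C^1$, and a Clarke-type qualification holds.

## 1. Introduction

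A generalized semi-infinite program (GSIP) in the variable $x\in\mathbb R^n$ is a problem

$$
\min\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\ \text{ for all }y\in Y(x),\tag{1}
$$

where $Y(x):=\{y\in\mathbb R^m\mid v_i(x,y)\le0,\ i=1,\dots,l\}$. Throughout, $n,m\ge1$ and all data are locally Lipschitz. The lower level problem is to maximize $g(x,\cdot)$ over $Y(x)$. We write $\phi(x)$ for its value and $Y_0(x)$ for its solution set.

Jongen et al. [1] proved a Fritz John condition for smooth GSIP, and Kanzi and Nobakhtian [2] treated Lipschitz data. Chen and Chen [3] derived conditions from the calculus of the nonconvex limiting subdifferential $\partial$. That calculus estimates $\partial(-\phi)$, whereas optimality involves $\partial\phi$. For Lipschitz $\phi$, they therefore used the inclusion $\partial\phi\subset-\operatorname{co}\partial(-\phi)$, as Dempe et al. [4] had done for bilevel programs. The outcome [3, Theorem 8] is

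$$
0\in(\lambda_0\partial f(\bar x),0)+\sum_{j=1}^k\lambda_j\Big[-\partial(-g)(\bar x,\bar y^j)-\sum_{i=1}^l\alpha_i^j\,\partial v_i(\bar x,\bar y^j)\Big],\tag{2}
$$

with $\bar y^j\in Y_0(\bar x)$ and an unspecified number $k$ of terms. For non-Lipschitz $\phi$, they passed entirely to Clarke subdifferentials.

The convex hull can be avoided when $-\phi$ has a regular subgradient [5]. Conditions that involve only one lower level solution are given by Guo et al. [6], for example under inner semicontinuity of $Y_0$. For nonsmooth data, however, a convex hull remains even at a single solution. We ask how much of it is needed.

Put $g_0:=g$ and $g_i:=-v_i$ for $i\ge1$. For $y\in Y_0(\bar x)$ let

$$
I(y):=\{0\}\cup\{i\mid v_i(\bar x,y)=0\},\qquad D(y):=\bigcup_{i\in I(y)}\partial g_i(\bar x,y).
$$

Write $\operatorname{co}_kC$ for the set of convex combinations of at most $k$ points of $C$. We study the condition that, for some $\bar y\in Y_0(\bar x)$ and $\lambda\in[0,1]$,

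$$
0\in\lambda\,(\partial f(\bar x),0)+(1-\lambda)\operatorname{co}_kD(\bar y).\tag{FJ$_k$}
$$

For $k=n+m$, this is equivalent to the condition with Clarke subdifferentials of the constraint data. For $C^1$ data, $k$ bounds the number of nonzero lower level Fritz John multipliers.

Our standing assumption is the following.

**(H)** $\bar x$ is a local solution of (1) with $\phi(\bar x)=0$, and $Y_0$ is upper semicontinuous with nonempty compact values near $\bar x$.

The assumption on $Y_0$ makes $\phi$ continuous near $\bar x$. Conversely, it holds if $\phi$ is finite and continuous there and $Y$ is locally bounded. We consider three further assumptions.

- **(AC)** $Y_0(x)$ is acyclic, for example a singleton or a convex set, for all $x$ near $\bar x$.
- **(U)** $Y_0(\bar x)$ is a singleton.
- **(CQ)** $0\notin\operatorname{co}D(y)$ for all $y\in Y_0(\bar x)$.

We find the least $k$ for which (FJ$_k$) holds for every problem in each of three classes.

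| Assumptions besides (H) | Least $k$ |
|---|---|
| (AC) | $m+1$ |
| (U) | $n+m$ |
| (U), (CQ), $f\in C^1$, $n\ge2$ | $n+m-1$ |

Thus, for one index variable, two subgradients suffice in every dimension $n$ if the lower level solution is unique near $\bar x$. If it is unique only at $\bar x$, then $n+1$ may be needed, although $Y_0$ is inner semicontinuous there.

All three values are attained with a fixed ball as index set, hence within the setting of [3, Theorem 8]. The first is also attained by linear data, and the third by $C^\infty$ data if $m\ge2$. We further show that under (H) and (U) the optimal number of upper subgradient terms, the kind used in (2), is $n$, whether or not (AC) holds.

The bound $m+1$ comes from a saddle point theorem for the limiting subdifferential. Nonsmooth minimax theory detects such points with the Clarke subdifferential [7] or the smaller homological subdifferential [8], but does not count limiting subgradients. The closest antecedents known to us are the two-point approach to mountain passes of Lewis and Pang [9], the Morse index bounds of Lazer and Solimini [10], and the Morse theory of min-type functions [11], which relates the index to the number of active gradients. We localize by a perturbation in the manner of Ghoussoub and Preiss [12]. The auxiliary function $\min_i g_i$ is a standard device in GSIP; see [1].

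## 2. Preliminaries

We write $N:=n+m$ and denote closed unit balls by $\mathbb B$. For a continuous function $h$ on $\mathbb R^d$, a vector $a$ is a *regular subgradient* at $z$ if

$$h(w)\ge h(z)+\langle a,w-z\rangle+o(\|w-z\|).$$

The *limiting subdifferential* $\partial h(z)$ consists of all limits of regular subgradients at points tending to $z$. The upper subdifferential is $\partial^+h:=-\partial(-h)$. For locally Lipschitz $h$, the Clarke subdifferential is $\bar\partial h:=\operatorname{co}\partial h$.

**Proposition 1** (see [13, Chapters 8–10] and [14, Chapters 1 and 3]). *Let all functions below be locally Lipschitz.*

(i) *The mapping $\partial h$ has nonempty compact values and closed graph, and it is bounded by the local Lipschitz constant. One has $\bar\partial h=\operatorname{co}\partial^+h$, and $0\in\partial h(z)$ at a local minimizer $z$.*

(ii) *One has $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$, with equality if $h_2$ is $C^1$. If $F$ is $C^1$, then $\partial(h\circ F)(z)\subset\nabla F(z)^T\partial h(F(z))$.*

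(iii) *Each limiting subgradient of a finite minimum is a limiting subgradient of one active function. Each limiting subgradient of a finite maximum is a convex combination of limiting subgradients of the active functions, one for each function.*

(iv) *Let $\psi(x):=\max_{y\in\bar y+\mathbb B}h(x,y)$, and suppose that $\bar y$ is the only maximizer for $x=\bar x$. Then $\partial^+\psi(\bar x)\times\{0\}\subset\partial^+h(\bar x,\bar y)$.*

**Proposition 2** (Carathéodory). *Let $C\subset\mathbb R^d$ be nonempty and compact. The boundary of $\operatorname{co}C$ lies in $\operatorname{co}_dC$. If $0\in\operatorname{co}(\{\xi\}\cup C)$, then $0\in\lambda\xi+(1-\lambda)\operatorname{co}_dC$ for some $\lambda\in[0,1]$.*

*Proof.* The first assertion is Carathéodory's theorem in a supporting hyperplane. The second is trivial if $\xi=0$. Otherwise take the largest $t\ge0$ with $-t\xi\in\operatorname{co}C$. Then $-t\xi$ is a boundary point. □

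A nonempty compact set is *acyclic* if it has the rational Čech homology of a point. Contractible compact sets are acyclic.

**Theorem 3** (Eilenberg and Montgomery [15]). *An upper semicontinuous mapping of a nonempty compact convex subset of $\mathbb R^d$ into itself, with nonempty compact acyclic values, has a fixed point.*

We also need standard facts about Moreau envelopes.

**Proposition 4.** *Let $h$ be $L$-Lipschitz on $\mathbb R^d$, and put*

$$h_\varepsilon(z):=\min_p\Big\{h(p)+\frac{\|z-p\|^2}{2\varepsilon}\Big\}.$$

*Let $G_\varepsilon(z)$ be the compact set of vectors $(z-p)/\varepsilon$, where $p$ ranges over the minimizers.*

(i) *The function $h_\varepsilon$ is $L$-Lipschitz, and $h-L^2\varepsilon/2\le h_\varepsilon\le h$. Every minimizer satisfies $(z-p)/\varepsilon\in\partial h(p)$, and hence $\|z-p\|\le L\varepsilon$.*

(ii) *The function $h_\varepsilon-\|\cdot\|^2/(2\varepsilon)$ is concave, $\bar\partial h_\varepsilon=\operatorname{co}G_\varepsilon$, and*

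$$
h_\varepsilon(w)\le h_\varepsilon(z)+\langle a,w-z\rangle+\frac{\|w-z\|^2}{2\varepsilon}\qquad\text{for }a\in\bar\partial h_\varepsilon(z).\tag{3}
$$

(iii) *Let $a\in\partial h(0)$ and $\rho>0$. For every sufficiently small $\varepsilon$ there is $z\in\rho\mathbb B$ with $\operatorname{dist}(a,G_\varepsilon(z))<\rho$.*

*Proof.* Part (i) follows from the Lipschitz inequality and Fermat's rule. Part (ii) follows by expanding the square and applying Danskin's formula. For (iii), approximate $a$ by a proximal subgradient $a'$ at a point $p$ near $0$ [13, Corollary 8.47]. Since $h$ is globally Lipschitz, for small $\varepsilon$ the inequality

$$h(w)\ge h(p)+\langle a',w-p\rangle-\|w-p\|^2/(2\varepsilon)$$

holds for all $w$. This says that $a'\in G_\varepsilon(p+\varepsilon a')$. □

## 3. Main Results

We prove the upper bounds first, beginning with the saddle point theorem.

**Theorem 5** (saddle points of Lipschitz functions). *Let $U$ be a neighborhood of $\bar x\in\mathbb R^n$, and let $h:U\times\mathbb R^m\to\mathbb R$ be locally Lipschitz. Let $S:U\rightrightarrows\mathbb R^m$ be upper semicontinuous with nonempty compact acyclic values. Suppose that*

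$$
h(\bar x,y)\le0\ \text{ for all }y\in\mathbb R^m,\qquad h\ge0\ \text{ on }\operatorname{gph}S .
$$

*Then $0\in\operatorname{co}_{m+1}\partial h(\bar x,\bar y)$ for some $\bar y\in S(\bar x)$.*

*Proof.* We push a triangulated $m$-dimensional cube down as far as $\operatorname{gph}S$ allows. The vertices of a simplex that blocks further progress will supply the subgradients.

*Step 1: normalization.* Let $\bar x=0$. Choose $\delta,b>0$ with $\delta\mathbb B\subset U$ and $S(\delta\mathbb B)\subset[-b,b]^m$. Put $Q:=[-b-2,b+2]^m$ and $Z:=\{0\}\times S(0)$. Let $\pi$ and $\Pi$ be the projections onto $\delta\mathbb B$ and $Q$.

Replace $S$ by $S\circ\pi$, and $h$ by $h(\pi x,\Pi y)+\|\pi x\|^2$. This does not change $\partial h$ on $Z$. Now $h$ is globally Lipschitz, say with constant $L$. Moreover, $h(0,\cdot)\le0$, and $h(x,y)\ge\|\pi x\|^2$ on $\operatorname{gph}S$.

Fix $r\in(0,1]$ and a smooth function $\chi:\mathbb R^N\to[0,1]$ that equals $1$ near $Z$ and is supported in $Z+r\mathbb B$. By upper semicontinuity, there is $\rho\in(0,\delta)$ such that $\chi(x,y)=1$ whenever $\|x\|\le\rho$ and $y\in S(x)$.

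Put $\tau:=(L^2+2)\varepsilon$, where $\varepsilon>0$ is so small that

$$\tau\le\rho^2,\qquad L\varepsilon\le1,\qquad \varepsilon\tau\|\nabla^2\chi\|_\infty<1.$$

Then

$$
h+\tau\chi\ge\tau\quad\text{on }\operatorname{gph}S,\tag{4}
$$

and for $p\in\mathbb R^N$ and $t\in[0,\tau]$ the function

$$q_{p,t}(z):=h(p)+\frac{\|z-p\|^2}{2\varepsilon}+t\chi(z)$$

is strongly convex.

*Step 2: labelled triangulations.* Fix a triangulation $\mathcal T_0$ of $Q$ of mesh at most $\varepsilon$. Let $W$ be a closed ball containing $\{0\}\times Q$ and $Z+2\mathbb B$. Let $P\subset W$ be any finite set that contains $(0,w)$ for every vertex $w$ of $\mathcal T_0$.

A *labelled triangulation* is a finite triangulation of $Q$ with a label in $P$ at each vertex, such that every vertex $w$ on the boundary of $Q$ has label $(0,w)$. For a simplex $A$ of any dimension, let $F_{A,t}$ be the maximum of $q_{p,t}$ over the labels $p$ of $A$. Denote its minimum value by $V_t(A)$ and its unique minimizer by $z_t(A)$.

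These objects depend only on the set of labels. Hence only finitely many functions $t\mapsto V_t(A)$ occur, and each is continuous and nondecreasing. Choose $c\in(\varepsilon,2\varepsilon)$ different from all possible values $V_0(A)$. We record two facts.

(a) If $z_t(A)\notin\operatorname{supp}\chi$, then $V_t(A)\ne c$. Indeed, $z_t(A)$ is then a local, hence global, minimizer of $F_{A,0}$, so $V_t(A)=V_0(A)$.

(b) If $A$ lies in the boundary of $Q$, then $z_t(A)\in\{0\}\times A$, and $V_t(A)\neq c$. Indeed, Fermat's rule shows that $z_0(A)$ is a convex combination of the labels. It therefore lies outside $\operatorname{supp}\chi$. Since $\chi\ge0$, we get $z_t(A)=z_0(A)$, and (a) applies.

Call a labelled triangulation *$t$-admissible* if $V_t(A)\le c$ for all its simplices. With labels $(0,w)$, the triangulation $\mathcal T_0$ is $0$-admissible, because $V_0(A)\le\varepsilon/2$. By the finiteness noted above, there is a largest $t^*\in[0,\tau]$ for which a $t^*$-admissible triangulation exists.

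*Step 3: $t^*<\tau$.* Suppose that a $\tau$-admissible triangulation exists. Define $\gamma=(\gamma_1,\gamma_2):Q\to\mathbb R^n\times\mathbb R^m$ by sending the barycenter of each simplex $A$ to $z_\tau(A)$ and extending affinely over the barycentric subdivision.

A simplex of that subdivision corresponds to a chain $A_0\subset\dots\subset A_j$. If $p$ is a label of $A_0$, all the points $z_\tau(A_i)$ lie in the convex set $\{q_{p,\tau}\le c\}$. Proposition 4(i) now gives

$$h+\tau\chi\le c+L^2\varepsilon/2<\tau\quad\text{on }\gamma(Q).$$

By (4), $\gamma(Q)$ does not meet $\operatorname{gph}S$.

On the other hand, Theorem 3 gives a fixed point $(y,w)\in Q\times[-b,b]^m$ of the mapping

$$(y,w)\mapsto\{\Pi(y+w-\gamma_2(y))\}\times S(\gamma_1(y)).$$

By (b), $\gamma_2$ maps each facet of $Q$ into itself. If $|y_i|=b+2$, the fixed point equation would thus give $y_i=w_i$, which is impossible. So $y$ is interior to $Q$, and consequently $\gamma_2(y)=w\in S(\gamma_1(y))$. This is a contradiction.

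*Step 4: an exchange argument.* Let $t=t^*$. Call a simplex *tight* if $V_t(A)=c$, and *basic* if it is tight and has no tight proper face. Every $t$-admissible triangulation has a tight simplex, since otherwise $t$ could be increased. Hence it has a basic one.

Choose a $t$-admissible triangulation with the fewest basic simplices. Let $A$ be basic, and put $z:=z_t(A)$. By (a) and (b), $z\in\operatorname{supp}\chi$ and the barycenter $\hat A$ is interior to $Q$. We claim that

$$
q_{p,t}(z)\ge c\quad\text{for all }p\in P.\tag{5}
$$

Suppose that $q_{p,t}(z)<c$. Perform the stellar subdivision at $\hat A$ and give $\hat A$ the label $p$. If $A$ is a vertex, this just relabels it. The operation removes the simplices containing $A$. Each new simplex $C$ is the join of $\hat A$ with a possibly empty face $B$ of a removed simplex, where $B\not\supset A$.

For every removed simplex $A'$ we have

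$$F_{A,t}(z_t(A'))\le V_t(A')\le c=V_t(A),$$

so $z_t(A')=z$. It follows that $F_{C,t}(z)\le c$ for every new simplex $C$. Thus the new triangulation is $t$-admissible.

If a new simplex $C$ is tight, then $z$ minimizes $F_{C,t}$, and $q_{p,t}$ is inactive at $z$. Hence $B\ne\emptyset$ and $F_{B,t}=F_{C,t}$ near $z$. By convexity, $B$ is tight. Therefore no new simplex is basic. The retained simplices keep their status and $A$ has been removed, which contradicts our choice. This proves (5).

*Step 5: passage to the limit.* The simplex $A$ has at most $m+1$ vertices. Fermat's rule for $F_{A,t}$ gives labels $p_0,\dots,p_m$ with $q_{p_j,t}(z)=c$, repetitions allowed, and convex weights $\mu_j$ such that

$$
\Big\|\sum_{j=0}^m\mu_j\frac{z-p_j}{\varepsilon}\Big\|\le\tau\|\nabla\chi\|_\infty.\tag{6}
$$

By (5), each $p_j$ minimizes $h(p)+\|z-p\|^2/(2\varepsilon)$ over $P$.

Keep $\varepsilon$ fixed and let $P$ become dense in $W$. By compactness, (6) holds with some $z\in\operatorname{supp}\chi$ and with minimizers $p_j$ over $W$. These are global minimizers, because $z+L\varepsilon\mathbb B\subset W$. Hence $(z-p_j)/\varepsilon\in\partial h(p_j)$ and $\|z-p_j\|\le L\varepsilon$.

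Letting $\varepsilon\downarrow0$, we obtain a point $z\in Z+r\mathbb B$ with $0\in\operatorname{co}_{m+1}\partial h(z)$. Finally, let $r\downarrow0$. □

When applying this to (1), we regularize $f$ so that only one of its subgradients appears.

**Theorem 6** (optimality with acyclic lower level solution sets). *Under* (H) *and* (AC), *condition* (FJ$_{m+1}$) *holds.*

*Proof.* We may assume that $\bar x=0$, $f(0)=0$, and $f$ is globally $L$-Lipschitz. Choose a ball $\delta\mathbb B$ on which the assumptions on $Y_0$ hold and $\max\{f,\phi\}\ge0$.

Let $x_\varepsilon$ minimize $\max\{f_\varepsilon,\phi\}+\|\cdot\|^2$ over this ball, with value $c_\varepsilon$. Since $c_\varepsilon\le0$, we have $\|x_\varepsilon\|^2\le L^2\varepsilon/2$. In particular, $x_\varepsilon$ is interior for small $\varepsilon$. Let $p_\varepsilon$ attain the minimum defining $f_\varepsilon(x_\varepsilon)$, and put

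$$q(x):=f(p_\varepsilon)+\frac{\|x-p_\varepsilon\|^2}{2\varepsilon},\qquad\omega(x):=\|x\|^2-c_\varepsilon .$$

Then $\xi_\varepsilon:=\nabla q(x_\varepsilon)\in\partial f(p_\varepsilon)$. Also, $\max\{q,\phi\}+\omega\ge0$ on $\delta\mathbb B$, with equality at $x_\varepsilon$. Consequently the function

$$h:=\max\big\{q+\omega,\ \min\{g+\omega,g_1,\dots,g_l\}\big\}$$

satisfies $h(x_\varepsilon,\cdot)\le0$, and $h\ge0$ on the graph of $Y_0$ over $\delta\mathbb B$. Theorem 5 gives $y_\varepsilon\in Y_0(x_\varepsilon)$ with $0\in\operatorname{co}_{m+1}\partial h(x_\varepsilon,y_\varepsilon)$.

At this point the inner minimum is nonpositive, so an index $i\ge1$ is active in it only if $v_i(x_\varepsilon,y_\varepsilon)=0$. By Proposition 1, each element of $\partial h(x_\varepsilon,y_\varepsilon)$ is within $2\|x_\varepsilon\|$ of a convex combination of $(\xi_\varepsilon,0)$ and one element of some $\partial g_i(x_\varepsilon,y_\varepsilon)$, where $i=0$ or $v_i(x_\varepsilon,y_\varepsilon)=0$.

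Let $\varepsilon\downarrow0$ along a sequence on which the $m+1$ indices are constant and the points, weights, and subgradients converge. The limit of $y_\varepsilon$ lies in $Y_0(0)$, and we obtain (FJ$_{m+1}$). □

Theorem 5 also estimates $\partial\phi$ directly, even when $\phi$ is not Lipschitz.

**Corollary 7.** *Let $Y_0$ be upper semicontinuous with nonempty compact acyclic values near a point $\bar x$, not necessarily optimal. Suppose that*

$$0\notin\operatorname{co}\bigcup_{i\in I(y)\setminus\{0\}}\partial g_i(\bar x,y)\qquad\text{for all }y\in Y_0(\bar x).$$

*Then for each $u\in\partial\phi(\bar x)$ there are $\bar y\in Y_0(\bar x)$, indices $i_j\in I(\bar y)$, and numbers $\mu_j\ge0$ such that*

$$(u,0)\in\sum_{j=0}^m\mu_j\,\partial g_{i_j}(\bar x,\bar y),\qquad\sum_{j:\,i_j=0}\mu_j=1 .$$

*Proof.* Take regular subgradients $u_\nu\to u$ of $\phi$ at points $x_\nu\to\bar x$. By [13, Proposition 8.5], there are $C^1$ local minorants $\psi_\nu$ of $\phi$ with $\psi_\nu(x_\nu)=\phi(x_\nu)$ and $\nabla\psi_\nu(x_\nu)=u_\nu$.

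Apply Theorem 5 at $x_\nu$ to $\min\{g-\psi_\nu,g_1,\dots,g_l\}$ and $Y_0$, and pass to the limit as above. We obtain convex weights $\mu_j$ with $\mu\,(u,0)\in\sum_j\mu_j\partial g_{i_j}(\bar x,\bar y)$, where $\mu:=\sum_{j:\,i_j=0}\mu_j$. The qualification gives $\mu>0$, and we divide by $\mu$. □

We turn to assumption (U). The next result shows that the full Carathéodory number is needed only at sharp local maxima.

**Proposition 8.** *Let $h:\mathbb R^d\to\mathbb R$ be Lipschitz near $0$, and suppose that $0\in\operatorname{co}\partial h(0)$ but $0\notin\operatorname{co}_d\partial h(0)$. Then there is $\kappa>0$ such that $h(z)\le h(0)-\kappa\|z\|$ near $0$.*

*Proof.* We may assume that $h$ is globally $L$-Lipschitz. Choose a compact neighborhood $K$ of $\partial h(0)$ and $c\in(0,L]$ with $\operatorname{dist}(0,\operatorname{co}_dK)\ge c$. For compact $C\subset K$, the boundary of $\operatorname{co}C$ misses the open ball of radius $c$, by Proposition 2. Hence

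$$
\operatorname{dist}(0,\operatorname{co}C)<c\quad\Longrightarrow\quad c\mathbb B\subset\operatorname{co}C.\tag{7}
$$

Fix $R>0$ such that $G_\varepsilon(z)\subset K$ for all $z\in R\mathbb B$ and all small $\varepsilon$. Put $M:=1+6L/c$, and let $\rho>0$ satisfy $(2M+1)\rho\le R/4$. Call $z$ *critical* if $0\in\bar\partial h_\varepsilon(z)$.

*Step 1: a critical point near $0$.* Call points $w_0,\dots,w_d\in R\mathbb B$ *balanced* if $\sum_j\mu_ja_j=0$ for some convex weights $\mu_j$ and some $a_j\in\bar\partial h_\varepsilon(w_j)$. By (7), it suffices to find such a combination of norm less than $c$. Proposition 4(iii) therefore gives, for every small $\varepsilon$, balanced points in $\rho\mathbb B$. Fix such an $\varepsilon$.

Choose $\theta\in(0,1)$ with $\theta\rho\le L\varepsilon$ and $4M\theta\rho<c\varepsilon$. Given balanced points with $\delta:=\max_j\|w_j-w_0\|\le2\rho$, put

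$$w_j(u):=w_j-\theta(w_j-w_0)+u,\qquad
\Psi(u):=\sum_j\mu_j\Big[h_\varepsilon(w_j(u))-h_\varepsilon(w_j)-\frac{\|w_j(u)-w_j\|^2}{2\varepsilon}\Big].$$

By (3) and $\sum_j\mu_ja_j=0$, we have $\Psi\le L\theta\delta$ everywhere. Also, $\Psi(0)\ge-2L\theta\delta$. A maximizer $u$ of $\Psi(u)-c\|u\|/2$ thus satisfies $\|u\|\le6L\theta\delta/c$, and so $\|w_j(u)-w_j\|\le M\theta\delta$. Fermat's rule gives

$$\operatorname{dist}\Big(0,\sum_j\mu_j\bar\partial h_\varepsilon(w_j(u))\Big)\le\frac c2+\frac{M\theta\delta}{\varepsilon}<c .$$

Hence the points $w_j(u)$ are balanced, provided that they lie in $R\mathbb B$, and $\delta$ has been replaced by $(1-\theta)\delta$.

Under iteration, each point moves a total distance of at most $2M\rho$. The points therefore remain in $R\mathbb B$ and converge to a common limit $z^*$ with $\|z^*\|\le(2M+1)\rho$. This limit is critical, and (7) gives $c\mathbb B\subset\bar\partial h_\varepsilon(z^*)$. If $z$ is any critical point, adding the inequalities (3) at $z$ and $z^*$ yields $c\|z-z^*\|\le\|z-z^*\|^2/\varepsilon$. Thus $z^*$ is an isolated critical point.

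*Step 2: a uniform estimate.* Put $\tau:=R/(2L)$ and $r:=c^2\tau/(4L)\le R/8$. Choose an integer $J$ with $s:=\tau/J<\varepsilon$. Let $\Phi(z)$ be the maximizer of the strongly concave function $w\mapsto h_\varepsilon(w)-\|w-z\|^2/(2s)$. The mapping $\Phi$ is continuous, fixes the critical points, and satisfies

$$\frac{\Phi(z)-z}{s}\in\bar\partial h_\varepsilon(\Phi(z)),\qquad h_\varepsilon(\Phi(z))-h_\varepsilon(z)\ge\frac{\|\Phi(z)-z\|^2}{2s}.$$

Each step has length at most $Ls$, so the first $J$ iterates of a point of $z^*+r\mathbb B$ stay in $R\mathbb B$. By (7), a step that ends at a noncritical point has length at least $cs$. If $\Phi^J(z)$ is not critical, the total increase of $h_\varepsilon$ is therefore at least $c^2\tau/2=2Lr$.

The set $\Omega:=\{z\in z^*+r\mathbb B\mid\Phi^J(z)=z^*\}$ is closed and contains $z^*$. At its points the total increase is at most $Lr$. For nearby points $z$ of the ball, $\Phi^J(z)$ is consequently critical and close to $z^*$, hence equal to $z^*$. So $\Omega$ is also relatively open, and it is the whole ball.

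Every step, except possibly the one that first reaches $z^*$, increases $h_\varepsilon$ by at least $c/2$ times its length. Therefore

$$h_\varepsilon(z)\le h_\varepsilon(z^*)-\frac c2\big(\|z-z^*\|-L\varepsilon\big)\qquad\text{for }z\in z^*+r\mathbb B .$$

Since $r$ does not depend on $\rho$ or $\varepsilon$, letting both tend to zero proves the assertion with $\kappa=c/2$. □

For comparison with (2), let $D^+(y)$ be the set of sums $\sum_{i\in I(y)}\alpha_i\zeta_i$ with convex weights $\alpha_i$ and $\zeta_i\in\partial^+g_i(\bar x,y)$. Since only active constraints enter (2), each bracket there lies in a positive multiple of $D^+(\bar y^j)$. We say that (FJ$_k$) holds *for $D^+$*, or *for $D\cup D^+$*, if it holds with that set in place of $D$.

**Theorem 9** (optimality with a unique lower level solution). *Assume* (H) *and* (U).

(i) *Condition* (FJ$_{n+m}$) *holds, and* (FJ$_n$) *holds for $D^+$.*

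(ii) *If $n\ge2$, $f$ is $C^1$, and* (CQ) *holds, then* (FJ$_{n+m-1}$) *holds.*

*Proof.* Write $Y_0(\bar x)=\{\bar y\}$, and put

$$\sigma:=\min_{0\le i\le l}g_i,\qquad\psi(x):=\max_{y\in\bar y+\mathbb B}\sigma(x,y).$$

Then $\sigma(\bar x,\cdot)\le0$, with equality only at $\bar y$. For $x$ near $\bar x$, the inequality $\phi(x)\ge0$ implies $\sigma(x,\cdot)\ge0$ on $Y_0(x)$, and hence $\psi(x)\ge0$. By Proposition 1(iii), $\partial\sigma(\bar x,\bar y)\subset D(\bar y)$ and $\partial^+\sigma(\bar x,\bar y)\subset D^+(\bar y)$.

(i) This is the argument of [3], applied to $\psi$ in place of $\phi$. The point $\bar x$ locally minimizes $\max\{f-f(\bar x),\psi\}$. Thus $0\in\operatorname{co}(\{\xi\}\cup\partial^+\psi(\bar x))$ for some $\xi\in\partial f(\bar x)$. Moreover,

$$\partial^+\psi(\bar x)\times\{0\}\subset\partial^+\sigma(\bar x,\bar y)\subset D^+(\bar y)\cap\operatorname{co}D(\bar y).$$

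Proposition 2, applied in $\mathbb R^N$ and in $\mathbb R^n$, gives the two assertions.

(ii) We may assume that $\nabla f(\bar x)\ne0$. Let $u\mapsto X(u)$, $u\in\mathbb R^{n-1}$, be a regular $C^1$ local parametrization of $\{f=f(\bar x)\}$ with $X(0)=\bar x$. Put $h(u,y):=\sigma(X(u),y)$.

For small $u$, the point $X(u)$ is a limit of infeasible points, so $\phi(X(u))\ge0$. Hence $\psi\circ X$ has a local minimum at $0$, and Proposition 1 gives $0\in\operatorname{co}\partial h(0,\bar y)$.

Also, $h(u,y)\ge0=h(0,\bar y)$ for $y\in Y_0(X(u))$, and these points $y$ tend to $\bar y$ as $u\to0$. Since $n\ge2$, the point $(0,\bar y)$ is not a strict local maximizer of $h$. Proposition 8 yields $0\in\operatorname{co}_{N-1}\partial h(0,\bar y)$. By the chain rule,

$$t\,(\nabla f(\bar x),0)\in\operatorname{co}_{N-1}D(\bar y)\quad\text{for some }t\in\mathbb R .$$

By (i) and (CQ), $\operatorname{co}D(\bar y)$ contains a negative multiple of $(\nabla f(\bar x),0)$. It does not contain $0$, so $t<0$. This is (FJ$_{N-1}$). □

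The lower bounds rest on the following construction. It makes the value function grow linearly in every direction, while the limiting subdifferential of the data stays in a finite union of segments.

**Proposition 10.** *Let finitely many polytopes $\Delta_i\subset\mathbb R^N$ be given, each with $0$ in its interior. Put*

$$\Theta(x):=\max\Big\{\langle u,x\rangle\ \Big|\ (u,0)\in\bigcup_i\Delta_i\Big\}.$$

*There is a locally Lipschitz function $G:\mathbb R^N\to\mathbb R$ with the following properties.*

(i) *$G(0,y)=-\|y\|^2$ for all $y$.*

(ii) *$\max_{y\in\mathbb B}G(x,y)\ge\Theta(x)/2$ for all $x$ near $0$.*

(iii) *$\partial G(0)$ lies in the union of the segments joining $0$ to the vertices of the $\Delta_i$, and $\partial^+G(0)\subset\bigcup_i\Delta_i$.*

*Proof.* The function $\Theta$ is continuous, positively homogeneous, and positive away from $0$. For each $x^0$ in the shell $1\le\|x\|\le2$, choose $i$ and $(u,0)\in\Delta_i$ with $\langle u,x^0\rangle=\Theta(x^0)$. Consider the tent function

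$$T(x,y):=\max\Big\{0,\ \Theta(x^0)+\min_{a\in\Delta_i}\langle a,(x-x^0,y)\rangle\Big\}.$$

It has compact support. Taking $a=(u,0)$ shows that $T(0,\cdot)=0$. Furthermore, $T(x,0)>\frac34\Theta(x)$ on a neighborhood of $x^0$.

Finitely many of these neighborhoods cover the shell. Translate the corresponding tents along the $y_1$-axis so that their supports are disjoint and lie in a slab $\{b<y_1<2b\}$, with $b$ large. Let $\Psi$ be their sum, and define

$$G_0(z):=\sum_{j\ge0}2^{-j}\Psi(2^jz),\qquad G(x,y):=G_0(x,y)-\|y\|^2 .$$

The rescaled tents have disjoint supports, which accumulate only at $0$. Their sum $G_0$ equals their supremum, so it is Lipschitz. Property (i) is clear.

For small $x\ne0$, choose $j$ such that $2^jx$ lies in the shell. Then $G_0(x,y)\ge\frac34\Theta(x)$ for some $y$ with $\|y\|\le2b\|x\|$. This proves (ii).

Near any point $z\ne0$, the function $G_0$ is zero or coincides with a single rescaled tent. By Proposition 1(iii), $\partial G_0(z)$ lies in the segments from $0$ to the vertices of one $\Delta_i$. Hence $\partial^+G_0(z)\subset\Delta_i$. Finally, $G_0$ vanishes on $\{y_1\le0\}\cup\{x=0\}$, so neither $G_0$ nor $-G_0$ has a nonzero regular subgradient at $0$. Taking limits proves (iii). □

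**Theorem 11** (lower bounds). *Let $n,m\ge1$, with $n\ge2$ in* (ii) *and* (iii). *For each statement below there is a problem* (1), *with linear $f$ and $Y(x)\equiv\mathbb B$, that satisfies* (H), (U), *and that statement at $\bar x=0$.*

(i) *Condition* (FJ$_{n+m-1}$) *fails.*

(ii) *Condition* (CQ) *holds, and* (FJ$_{n+m-2}$) *fails.*

(iii) *Condition* (FJ$_{n-1}$) *fails even for $D\cup D^+$.*

(iv) *Condition* (CQ) *holds and $Y_0(x)\equiv\{0\}$. Moreover,* (FJ$_k$) *requires $k\ge m+1$ for $D$, $k\ge n$ for $D^+$, and $k\ge\min\{n,m+1\}$ for $D\cup D^+$.*

*Proof.* Take the single constraint $v_1:=\|y\|^2-1$. Then $Y_0$ is upper semicontinuous with nonempty compact values. In each example we will have $\phi(0)=0$ and $Y_0(0)=\{0\}$, so that $D(0)=\partial g(0)$ and $D^+(0)=\partial^+g(0)$. Let $e_1,\dots,e_n$ be the coordinate vectors of the $x$-variables.

(i) Put $a_0:=e_1$, and choose a basis $a_1,\dots,a_N$ of $\mathbb R^N$ with sum $-a_0$. Up to scaling, $\sum_{i=0}^Na_i=0$ is the only linear relation among these vectors. Apply Proposition 10 to the simplex $\operatorname{co}\{a_0,\dots,a_N\}$. Choose $\beta>0$ with $\Theta(x)\ge4\beta\|x\|$, and set

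$$f(x):=x_1,\qquad g:=G+\beta x_1 .$$

Then $\phi(x)\ge\beta\|x\|$ near $0$. Thus $0$ is an isolated feasible point, and hence a local solution. Condition (FJ$_k$) gives

$$\big(\lambda+(1-\lambda)\beta\big)a_0+\sum_{j=1}^kt_ja_{i_j}=0,\qquad t_j\ge0 .$$

The coefficient of $a_0$ is positive. Hence all of $a_1,\dots,a_N$ occur, and $k\ge N$.

(ii) Choose the vectors in (i) so that no $N-1$ of them span a subspace containing $e_2$. To arrange this, take a vector outside the finitely many hyperplanes that they span, and apply a linear automorphism that fixes $e_1$ and sends this vector to $e_2$. With the corresponding $G$ and $\beta$, and with $M>\max_i\|a_i\|$, set

$$f(x):=\beta x_1-Mx_2,\qquad g:=G+Mx_2 .$$

Then $f+\phi\ge\beta\|\cdot\|$ near $0$, so $0$ is a local solution. Every element of $D(0)$ has positive second coordinate. Therefore (CQ) holds, and $\lambda>0$ in (FJ$_k$). That condition now reads

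$$\lambda\beta a_0+\sum_{j=1}^kt_ja_{i_j}=(2\lambda-1)Me_2,\qquad t_j\ge0 .$$

If $k\le N-2$, the left side is a nonzero vector in the span of at most $N-1$ of the $a_i$. This contradicts their choice.

(iii) Put $a_0:=e_1$, and let $a_1,\dots,a_n$ be a basis of $\mathbb R^n\times\{0\}$ with sum $-a_0$. Fix $\beta>0$ with $\max_i\langle a_i,(x,0)\rangle\ge4\beta\|x\|$. The argument in (i) shows that

$$0\notin\lambda e_1+(1-\lambda)\operatorname{co}_{n-1}\Big(\beta e_1+\bigcup_{i=0}^n[0,a_i]\Big)\qquad\text{for all }\lambda\in[0,1].$$

By compactness, this remains true when $[0,a_i]$ is replaced by $\Delta_i:=[0,a_i]+[-\varepsilon,\varepsilon]^N$ with $\varepsilon$ small. Apply Proposition 10 to these polytopes, and define $f$ and $g$ as in (i). Then $0$ is a local solution, and $D(0)\cup D^+(0)\subset\beta e_1+\bigcup_i\Delta_i$.

(iv) Let $E:=\{e_1,\dots,e_n\}\subset\mathbb R^n$. Let $B$ be the vertex set of a regular simplex in $\mathbb R^m$ centered at $0$. Set

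$$f(x):=-\sum_ix_i,\qquad g(x,y):=\max_ix_i+\min_{b\in B}\langle b,y\rangle .$$

Then $Y_0(x)\equiv\{0\}$, and $0$ solves (1). We have

$$D(0)\subset(\operatorname{co}E)\times B,\qquad D^+(0)\subset E\times\operatorname{co}B,$$

so (CQ) holds. Condition (FJ$_k$) expresses $((1/n,\dots,1/n),0)$ as a convex combination of $k$ terms. By uniqueness of barycentric coordinates, a term from $D(0)$ has weight at most $1/(m+1)$, and a term from $D^+(0)$ has weight at most $1/n$. The three bounds follow. □

Theorems 6, 9, and 11 establish the table in the introduction. They also settle the variants with upper subgradients. Under (H) and (U), the least valid $k$ is $n$, both for $D^+$ and for $D\cup D^+$. If (AC) is added, it remains $n$ for $D^+$ and becomes $\min\{n,m+1\}$ for $D\cup D^+$. In particular, no bound independent of $n$ is possible for (2) itself.

Finally, the gap between (U) and (AC) persists for smooth data, the setting of [3, Corollary 9].

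**Theorem 12** (lower bounds for smooth data).

(i) *For all $n,m\ge1$ there is a problem with linear data that satisfies* (H), (AC), *and* (CQ), *but not* (FJ$_m$).

(ii) *For all $n,m\ge2$ there is a problem with $C^\infty$ data that satisfies* (H), (U), *and* (CQ), *but not* (FJ$_{n+m-2}$). *Its lower level constraints satisfy the Mangasarian–Fromovitz condition at every feasible point.*

*Proof.* (i) Take $f:=-x_1$, $g:=x_1+\sum_jy_j$, and $v_j:=y_j$ for $j=1,\dots,m$. Then $Y_0(x)\equiv\{0\}$ and $\bar x=0$ is a solution. In any Fritz John relation, the multipliers of $f,g,v_1,\dots,v_m$ are all equal.

(ii) Write $x=(x_1,x')$ and $y=(w,s,\eta)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$. Put $M:=N-2$, so that $(x',w)\in\mathbb R^{M-1}$. Let $b_1,\dots,b_M$ be the vertices of a regular simplex inscribed in the unit sphere of that space. For some $\kappa\in(0,1]$,

$$-\|z\|\le\min_i\langle b_i,z\rangle\le-\kappa\|z\|\qquad\text{for all }z\in\mathbb R^{M-1}.$$

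Let $F$ be a finite $\kappa/2$-net in the shell $1\le\|x'\|\le2$. List the points of $F,2^{-1}F,2^{-2}F,\dots$ in this order as $c_1,c_2,\dots$. Then $\|c_j\|$ is comparable to $2^{-j/|F|}$.

Take a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\chi(0)=1$. Define

$$c(s):=\sum_{j\ge1}\chi\big(4j^2(s-1/j)\big)c_j,\qquad\omega(s):=\kappa\|c(s)\|-e^{-1/s^2},\qquad\omega(0):=0 .$$

The summands have disjoint supports, and the $c_j$ decay exponentially. Hence $c$, $\|c\|$, and $\omega$ are $C^\infty$ and flat at $0$. Set

$$
\begin{gathered}
f:=-x_1,\qquad g:=x_1+\eta,\qquad v_{M+1}:=s^2-4,\\
v_i:=\eta-\langle b_i,(x'-c(s),w)\rangle-\omega(s),\qquad i=1,\dots,M .
\end{gathered}
$$

The direction $(0,-s,-K)$, with $K$ large, verifies the Mangasarian–Fromovitz condition. The value function is

$$\phi(x)=x_1+\max_{|s|\le2,\ w}\Big\{\min_i\langle b_i,(x'-c(s),w)\rangle+\omega(s)\Big\}.$$

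The expression in braces tends to $-\infty$ as $\|w\|\to\infty$, locally uniformly in $(x,s)$. Thus $Y_0$ is upper semicontinuous with nonempty compact values. At $x'=0$ the expression is nonpositive and vanishes only for $(w,s)=0$. Hence $\phi(0)=0$ and $Y_0(0)=\{0\}$.

For small $x'\ne0$, there is a large $j$ with $\|x'-c_j\|\le\kappa\|c_j\|/2$. Taking $s=1/j$ and $w=0$ gives

$$\phi(x)-x_1\ge\kappa\|c_j\|/2-e^{-j^2}>0 .$$

Therefore $\phi(x)\ge x_1$ near $0$, and $0$ is a local solution.

In the coordinates $(x_1,(x',w),s,\eta)$, the set $D(0)$ consists of $(1,0,0,1)$ and the $M$ vectors $(0,b_i,0,-1)$. In any Fritz John relation, the first has weight $\lambda$ and each of the others has weight $\lambda/M$. Thus (CQ) holds, and all $M+1=n+m-1$ vectors are needed. □
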